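# Blackwell optimality in constrained multi-chain Markov decision processes: a dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite Markov Decision Process has a policy that is optimal for all discount factors $\alpha$ close to 1. Under constraints there may be no such policy, and we ask how close a single policy can come. Call the larger of its excess cost and its constraint violation its *error*. For every finite constrained problem that is feasible for $\alpha$ near 1, we prove that exactly one of two alternatives holds. Either the error of each policy is eventually at least some power of $1-\alpha$, or there is $\kappa>0$ such that one Markov policy has error $O(e^{-\kappa/(1-\alpha)})$. In the second case the policy can also be made exactly optimal on any prescribed set of discount factors with $\sum(1-\alpha)\le\kappa$. Nothing is assumed about chain structure, periodicity or degeneracy. The form of the rate and the summability condition are sharp, unless the optimal value is the cost function of a single policy. For feasible bounds outside finitely many hyperplanes, the multi-chain Linear Program decides whether the second alternative holds for all initial credits.

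**Keywords:** Multi-chain Markov Decision Processes, constraints, Blackwell optimality, deviation measure, linear programming.

## INTRODUCTION

Constrained Markov Decision Processes (MDPs) are solved by Linear Programming. For the average cost and a general chain structure, the program is that of Hordijk and Kallenberg [10,11]. Altman and Spieksma [3] related its two kinds of variables to the state-action frequencies and the deviation measure of an arbitrary policy, and asked which solutions of the program come from a policy.

When they exist as limits, the frequencies and the deviation measure are the first two coefficients in the expansion of the discounted occupation measure at $\alpha=1$. We study the corresponding question for the whole expansion. The discounted Linear Program gives an optimal policy for each $\alpha$, but its randomization probabilities vary with $\alpha$. How closely can one policy, not necessarily stationary, follow these solutions?

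Without constraints it can follow them exactly, by Blackwell's theorem [4]. With constraints, Altman and Shwartz [2] gave conditions for the convergence of values and policies as $\alpha\uparrow1$. Altman, Hordijk and Kallenberg [1] proved that the value is piecewise rational in $\alpha$. Feinberg and Shwartz [7] solved problems involving finitely many discount factors. These results do not determine how well one policy can perform on a whole interval. Analyticity in $\alpha$ is an obstacle to exact optimality, as it is for mixed actions in repeated games [6].

Our main result, Theorem 2, is a dichotomy for all finite constrained MDPs that are feasible near $\alpha=1$. Suppose that the error of some policy is smaller than every power of $1-\alpha$, even if only along a sequence. Then another policy has exponentially small error on a whole interval. In particular, if one policy is optimal along some sequence of discount factors tending to 1, then every set with $\sum(1-\alpha)$ small enough has a common optimal policy. Theorem 9 shows that this is sharp whenever the value is not the cost function of one policy. Theorem 10 gives, for regular bounds, a Linear Programming test for the favourable alternative to hold at every initial credit. When the test fails, the obstruction lies in the deviation measure.

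The rate $e^{-\kappa/(1-\alpha)}$ is known in approximation by power series with restricted coefficients. Güntürk [8] attains it with coefficients $\pm1$, and Borwein, Erdélyi and Kós [5] give lower bounds of this type. Here the coefficients must be the probabilities of a controlled chain. Some actions have frequency zero and some moves are irreversible, so there is no evident room for a perturbation. Most of the proof consists in creating that room. We use switching to a stationary policy at a random time, as in Krass and Vrieze [14], and a lexicographic argument in the spirit of [7].

Sections 1 and 2 contain the model and the main result. Section 3 extracts an exact solution of the Linear Program from a nearly optimal policy, and Section 4 turns this solution into a new policy. Section 5 treats sharpness and the test. An approximation lemma is proved in the Appendix.

## 1. MODEL AND ASSUMPTIONS

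The state space $\mathbf X$ and the action space $\mathbf A$ are finite. The transition probabilities are $P_{xay}$, the initial distribution $\beta$ is fixed, and time starts at $t=0$. Policies may be randomized and history dependent. $U(SD)$ is the class of stationary deterministic policies. We write $i=(x,a)$ for a state-action pair, and $z(x)=\sum_a z(x,a)$ for any vector $z$ indexed by pairs.

A *flow* is a real array $p_t(x,a)$ such that
$$p_0(y)=\beta(y),\qquad p_{t+1}(y)=\sum_{x,a}p_t(x,a)P_{xay}.\tag{1.1}$$
The probabilities $P^u_\beta(X_t=x,A_t=a)$ of a policy $u$ form a nonnegative flow $p^u$. Conversely, each nonnegative flow is that of the Markov policy $u_t(a|x)=p_t(x,a)/p_t(x)$. For the generating function $\hat p(\alpha)=\sum_t\alpha^tp_t$, equation (1.1) reads $\mathcal A\hat p=\beta$, where
$$(\mathcal A Z)(y):=Z(y)-\alpha\sum_{x,a}Z(x,a)P_{xay}.$$

Let $c,d^1,\dots,d^K$ be cost functions and let $V,b\in\mathbb R^K$. Put $V_k(\alpha)=V_k/(1-\alpha)+b_k$. Thus $V_k$ is an allowance per period and $b_k$ is an *initial credit*. The usual problem has $b=0$.

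**COP$_\alpha$:** minimize $c\cdot\hat p^u(\alpha)$ subject to $d^k\cdot\hat p^u(\alpha)\le V_k(\alpha)$, $k=1,\dots,K$.

Our only standing assumption is that COP$_\alpha$ is feasible for all $\alpha<1$ close to 1. Let $C^*(\alpha)$ be its value. The *error* of a policy is
$$e_u(\alpha)=\max\Big\{0,\ c\cdot\hat p^u(\alpha)-C^*(\alpha),\ \max_k\big[d^k\cdot\hat p^u(\alpha)-V_k(\alpha)\big]\Big\}.$$
It vanishes if and only if $u$ is feasible and optimal for COP$_\alpha$.

Throughout, $\varepsilon=1-\alpha$ and $h=\alpha-1$. We use the following terms.

- A quantity is *flat* if it is $O(\varepsilon^m)$ for every $m$ as $\alpha\uparrow1$.
- A sequence is *fast* if it is $O(\theta^t)$ for some $\theta<1$, and *slow* otherwise.
- A *germ* is a real Laurent series in $h$ with finite principal part that converges for small $h\ne0$. It is *regular* if it has no pole.

Germs form an ordered field, a germ being positive when its leading coefficient is positive. The letter $C$ denotes constants that may change from line to line.

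## 2. THE LINEAR PROGRAM AND THE MAIN RESULT

COP$_\alpha$ is equivalent to minimizing $c\cdot Z$ subject to $\mathcal AZ=\beta$, $Z\ge0$ and $d^k\cdot Z\le V_k(\alpha)$; see [13]. Solving this program and its dual over the field of rational functions gives the following known result [1,9,12].

**Lemma 1:** *On some interval $[\alpha_0,1)$ the value $C^*$ is a rational function, and there are rational functions $\lambda_k(\alpha)\ge0$ such that*
$$C^*(\alpha)=\min_u\Big[c\cdot\hat p^u(\alpha)+\sum_k\lambda_k(\alpha)\big(d^k\cdot\hat p^u(\alpha)-V_k(\alpha)\big)\Big].$$

Call a set $\mathcal D\subset(0,1)$ *$\kappa$-thin* if $\sum_{\alpha\in\mathcal D}(1-\alpha)\le\kappa$.

**Theorem 2:** *Assume that COP$_\alpha$ is feasible for $\alpha$ near 1. Exactly one of the following holds.*

*(I) For every policy $u$ there is an $m$ such that $e_u(\alpha)\ge(1-\alpha)^m$ for all $\alpha$ near 1.*

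*(II) There is a $\kappa>0$ such that, for every $\kappa$-thin set $\mathcal D$, some Markov policy $u$ is feasible and optimal at every $\alpha\in\mathcal D$ and satisfies $e_u(\alpha)=O(e^{-\kappa/(1-\alpha)})$.*

We prove this for an arbitrary finite system of inequalities. Let $B$ be a matrix of germs with rows $B_k$, and let $v$ be a vector of germs. The *violation* of a policy $u$ is $\max_k(B_k\hat p^u-v_k)^+$.

**Theorem 3:** *Suppose that the violation of some policy is flat along a sequence $\alpha_n\uparrow1$. Then there is a $\kappa>0$ such that, for every $\kappa$-thin set $\mathcal D$, the violation of some Markov policy vanishes on $\mathcal D$ and is $O(e^{-\kappa/(1-\alpha)})$.*

**Proof of Theorem 2:** The alternatives exclude each other. If (I) fails, some $e_u$ is flat along a sequence tending to 1. By Lemma 1, $e_u$ is the violation of a system whose coefficients are germs. Theorem 3 then gives (II). ■

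## 3. HIGHER ORDER DEVIATIONS

In Sections 3 and 4 we fix a policy $u$ and a sequence $\alpha_n$ as in Theorem 3. We may take $u$ to be Markov. Write $p=p^u$ and $P=P^u_\beta$.

### 3.1. Removing periodicity

For $L\ge1$ define a directed graph $G_L$. Its vertices are the states $x$ for which the sequence $P(X_{nL}=x)$, $n\ge0$, is slow. It has an edge $x\to y$ when $P(X_{nL}=x,X_{(n+1)L}=y)$ is slow. A *source* is a strongly connected component that no edge enters from outside. Every vertex has an incoming edge, so every source contains a cycle.

**Lemma 4:** *For some $L$, all sources of $G_L$ are aperiodic.*

**Proof:** An edge of $G_{dL}$ gives a path of length $d$ in $G_L$. If $H$ is a source of $G_L$, then $P(X_{(n+1)L}\in H)$ is at most $P(X_{nL}\in H)$ plus a fast sequence. Hence $P(X_{ndL}\in H)$ is slow, and $H$ contains a vertex of $G_{dL}$. All ancestors of this vertex lie in $H$. So $H$ contains a source of $G_{dL}$.

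Choose $L$ to maximize the number of sources and, subject to this, to minimize their total size. Then $G_{dL}$ has the same sources as $G_L$ for every $d$. But a source of $G_L$ with period $d>1$ is not strongly connected in $G_{dL}$. ■

Consider the $L$-step model, whose actions are strings of $L$ deterministic decision rules. The policy $u$ induces a policy in this model, by drawing its decision rules independently. Any $L$-step policy, with flow $p'$, gives an original policy with generating function $M(\alpha)\hat p'(\alpha^L)$, where $M$ is a fixed polynomial matrix.

In the variable $\omega=\alpha^L$ the inequalities again have germs as coefficients. Also $1-\alpha\le1-\omega\le L(1-\alpha)$. It therefore suffices to prove Theorem 3 in the $L$-step model. **From now on the sources of $G_1$ are assumed aperiodic.**

### 3.2. An exact solution of the inequalities

Passing to a subsequence, let $\varepsilon\hat p\to z$ along $\alpha_n$. Then $z$ is a probability vector and $\mathcal A(1)z=0$. Divide the pairs into three sets:

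- $R$, the pairs for which $p_t(i)$ is fast;
- $S$, the pairs with $z_i>0$;
- $E$, the remaining pairs, which are slow but have frequency zero.

For $i\in R$, the function $\hat p_i$ is a regular germ. For $i\in E$ put
$$\mu_{il}=\sum_t\binom tl p_t(i)\in[0,\infty].$$
Here $\mu_{i0}$ is the deviation measure of [3] at the pair $i$, and the other $\mu_{il}$ are its higher order analogues. If $\mu_{il}<\infty$ for $l<\nu$, then Taylor's formula with integral remainder and monotone convergence give
$$\hat p_i(\alpha)=\sum_{l<\nu}\mu_{il}h^l+h^\nu r(\alpha),\qquad 0\le r(\alpha)\uparrow\mu_{i\nu}\quad(\alpha\uparrow1).\tag{3.1}$$
Moreover $hr\to0$ along $\alpha_n$. For $\nu\ge1$ this follows from (3.1) with $\nu-1$ in place of $\nu$. For $\nu=0$ it says that $z_i=0$.

**Lemma 5:** *There are integers $\nu_i\ge0$, $i\in E$, and vectors of germs $Z,Q$ with the following properties.*

*(i) $\mu_{il}<\infty$ for $l<\nu_i$.*

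*(ii) $\mathcal AZ=\beta$. On $R$, $Z_i=\hat p_i$. On $S$, $Z_i=z_i/\varepsilon+O(1)$. On $E$, $Z_i=\sum_{l<\nu_i}\mu_{il}h^l+O(h^{\nu_i})$.*

*(iii) $\mathcal AQ=0$, and $Q$ is regular and vanishes on $R$. On $E$, $Q_i=q_ih^{\nu_i}+O(h^{\nu_i+1})$ with $q_i>0$.*

*(iv) For every bounded function $\chi(\alpha)\ge0$, we have $B(Z+\chi Q)\le v$ for $\alpha<1$ near 1.*

**Proof:** Limits and flatness refer to the sequence $\alpha_n$.

*Step 1: a system of equations.* Let $s_k=v_k-B_k\hat p$. After passing to a further subsequence, $s_k/\varepsilon^m$ has a limit in $[0,\infty]$ for every $k$ and every integer $m$. Call $k$ *tight* if all these limits vanish, and *loose* otherwise. For loose $k$, let $m_k$ be the least $m$ for which the limit is positive, and call that limit $\sigma_k$.

Treat $\hat p_i$ for $i\notin R$ and $s_k$ for loose $k$ as unknowns. Up to flat errors they satisfy
$$\mathcal A\hat p=\beta,\qquad B_k\hat p=v_k\ \ (k\text{ tight}),\qquad B_k\hat p+s_k=v_k\ \ (k\text{ loose}).\tag{3.2}$$
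The germs $\hat p_i$, $i\in R$, are counted as part of the right-hand side.

*Step 2: light pairs.* Call $i\in E$ *light* if all $\mu_{il}$ are finite, and *heavy* otherwise. We claim that the homogeneous form of (3.2) has a solution $Q'$ in germs whose light coordinates are all positive.

Suppose not. Gordan's theorem of the alternative holds in any ordered field. It gives a combination of the equations of the form
$$\sum_i y_i\hat p_i=F+\text{flat}.$$
Here the sum runs over a nonempty set of light pairs, the $y_i$ are positive germs and $F$ is a germ. By (3.1), the identity $\sum_iy_i\sum_l\mu_{il}h^l=F$ holds between formal series.

Write $y_i=h^{n_i}\sum_{l\ge0}y_{il}h^l$, with $y_{i0}>0$ and $|y_{il}|\le y_{i0}C^l$. Put $A_j=\sum_iy_{i0}\mu_{i,j-n_i}$, where $\mu_{il}=0$ for $l<0$. Comparing coefficients gives
$$0\le A_j\le|F_j|+\sum_{l\ge1}C^lA_{j-l}.$$
By induction, $A_j$ grows at most geometrically. For the pairs in the sum it follows that $\sum_tp_t(i)(1+h)^t=\sum_l\mu_{il}h^l$ is finite for some $h>0$. These pairs are then fast, a contradiction.

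*Step 3: rescaling.* We introduce new unknowns $r$.

- On $S$, write $\hat p_i=z_i/\varepsilon+r_i$.
- For heavy $i$, let $\nu_i$ be the least $l$ with $\mu_{il}=\infty$, and define $r_i$ by (3.1) with $\nu=\nu_i$. Then $r_i\to+\infty$.
- If $\sigma_k=\infty$, write $s_k=\varepsilon^{m_k}r_k$. Then $r_k\to+\infty$.
- If $\sigma_k<\infty$, write $s_k=\sigma_k\varepsilon^{m_k}+\varepsilon^{m_k+1}r_k$.

Multiply $Q'$ by so high a power of $h$ that it is regular and that, after these rescalings, its coordinates other than the light ones vanish at $\alpha=1$. For light $i$, let $\nu_i$ be the order of $Q'_i$, and define $r_i$ by (3.1) with $\nu=\nu_i$. Now (i) holds, and $hr\to0$ in every coordinate.

*Step 4: solving.* Write (3.2) as a system for $r$. Dependent equations can be deleted, since a flat germ is zero. Among the maximal square submatrices choose one whose determinant has least order at 1, and multiply by its inverse. By Cramer's rule the system becomes
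$$r'+Ar''=F+\text{flat},$$
where $r=(r',r'')$ and the matrix $A$ is regular. Multiplying by $h$ gives $hF\to0$, so $F$ is regular. The exact solution $(F,0)$ gives a vector $Z$ satisfying (ii).

Since $(A(\alpha)-A(1))r''\to0$, the vector $r'+A(1)r''$ stays bounded. For a fixed $n$, the germ $(-Ar''(\alpha_n),r''(\alpha_n))$ solves the homogeneous system. Its value at 1 differs from $r(\alpha_n)$ by an amount bounded in $n$. For large $n$, this value is therefore positive in every coordinate in which $r\to+\infty$.

Adding a large multiple of $Q'$ makes the light coordinates positive at 1 and does not change the other values at 1. In the original unknowns this gives $Q$, and (iii) holds.

Finally add a large constant multiple of $Q$ to $Z$, which preserves (ii). Consider the slack of $Z+\chi Q$ in row $k$. It is zero if $k$ is tight. It is $\sigma_k\varepsilon^{m_k}(1+o(1))$ if $\sigma_k<\infty$. It is at least a positive multiple of $\varepsilon^{m_k}$ if $\sigma_k=\infty$. This proves (iv). ■

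## 4. CONSTRUCTION OF THE POLICY

The germ $Z$ need not have a power series at $\alpha=0$, let alone a nonnegative one. We first find a flow that agrees with $Z$ to the orders in Lemma 5(ii) and leaves room for perturbations. We then perturb it.

### 4.1. Ample flows

Let $Y$ be the vertex set of $G_1$. A state lies in $Y$ if and only if it has a slow pair, and slow pairs lead only into $Y$.

Let $Y_0=\{x:z(x)>0\}$ and $g_z(a|x)=z(x,a)/z(x)$. Under $g_z$, the set $Y_0$ is a union of closed recurrent classes. Let $z^1,z^2,\dots$ be their stationary state-action distributions.

Under $u$ the set $Y_0$ is visited infinitely often almost surely. Indeed, the probability of no visit from time $T$ on is at most $P(X_t\notin Y_0)$ for every $t\ge T$, and the Abel means of this sequence tend to zero along $\alpha_n$.

It follows that $Y_0$ can be reached in $G_1$ from every $x\in Y$. Otherwise, on the event $X_t=x$ a pair of $R$ would almost surely be used at time $t$ or later, and $p_t(x)$ would be fast.

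A *rule* chooses at each $x\in Y$, possibly at random, either a slow pair or, if $x\in Y_0$, to *stop*. Stopped mass follows $g_z$ forever. A rule is *proper* if it stops almost surely from every state. By the previous paragraph, proper deterministic rules exist.

Fix $\theta<1$ such that $p_t=O(\theta^t)$ on $R$, and such that under each proper deterministic rule the probability of not stopping within $t$ steps is $O(\theta^t)$. Fix also $\theta_1\in(\theta,1)$ and $\theta_2\in(\theta/\theta_1,1)$.

A nonnegative flow $p'$ is *ample* if it satisfies the following conditions.

(A1) $p'=p$ on $R$, and $p'$ is fast on $E$.

(A2) $\hat p'$ extends to a germ, and $z(p'):=\lim_{\alpha\uparrow1}\varepsilon\hat p'$ is a linear combination of the $z^j$.

(A3) For some $\sigma>0$ and all large $t$, $p'_t\ge\sigma$ on $S$ and $p'_t\ge\sigma\theta_1^t$ on $E$.

**Lemma 6:** *An ample flow exists.*

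**Proof:** Every source $H$ contains a nonempty set that is closed under some choice of slow pairs. If not, then from any state of $H$ the process would, with probability bounded away from zero, leave $H$ or use a pair of $R$ within $|\mathbf X|$ steps. Since $H$ is entered only through $R$, the sequence $P(X_t\in H)$ would be fast.

Let $g$ be a rule that gives positive probability to every option, and probability greater than $\theta_1$ to the chosen pairs on these closed sets. It is proper. Let $P^g$ be its substochastic transition matrix before stopping. On each source, $P^g$ is irreducible and aperiodic, with spectral radius greater than $\theta_1$.

Pick a state $x_H$ in each source $H$. By the Perron–Frobenius theorem there is $c_0>0$ such that every positive entry $(P^g)^n(x_H,y)$ is at least $c_0\theta_1^n$. If $y$ can be reached from $H$, this entry is positive for all large $n$.

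Since $p_t(x_H)$ is slow, there are arbitrarily large times $\tau_H$ with $p_{\tau_H}(x_H)\ge\theta_1^{\tau_H}$. Put
$$\pi_t(y)=\sum_{H:\,\tau_H\le t}\theta_1^{\tau_H}(P^g)^{t-\tau_H}(x_H,y),\qquad D_t=\{y:\pi_t(y)>0\}.$$
Then $\pi_t\ge c_0\theta_1^t$ on $D_t$, and $D_t=Y$ for large $t$.

Define $p'$ as follows. Outside $D_t$ keep $p_t$. In a state of $D_t$, assign to the pairs of $R$ the amounts prescribed by $p_t$, and route the remaining unstopped mass by $g$. A state outside $D_{t+1}$ has no predecessor in $D_t$ in the graph $G_1$, so it receives the same mass as under $p$. The same is true of $x_H$ at time $\tau_H$. Hence $p'$ is a flow.

The amount assigned to $R$ at $x\in D_t$ is at most $C(\theta/\theta_1)^t\pi_t(x)$. By induction on $t$, the remaining unstopped mass at $x$ is at least
$$\Big(1-C\sum_{s=\tau}^{t}(\theta/\theta_1)^s\Big)\pi_t(x),\qquad \tau=\min_H\tau_H.$$
For large $\tau$ this is at least $\pi_t(x)/2$. So $p'$ is nonnegative and satisfies (A3) on $E$.

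Once $D_t=Y$, positive mass stops at every state of $Y_0$. Since $z$ is invariant, this gives (A3) on $S$. From that time on the unstopped mass obeys a linear recursion with matrix $P^g$ and fast inputs. As $g$ is proper, (A1) and (A2) follow. ■

### 4.2. Matching the deviations

For a flow $p'$ satisfying (A1) and (A2), possibly signed, define the finite vector
$$j(p')=\Big(z(p'),\ \Big(\sum_t\tbinom tl p'_t(i)\Big)_{i\in E,\ l<\nu_i}\Big).$$
For the given policy put $j(p)=(z,(\mu_{il})_{i\in E,\,l<\nu_i})$.

**Lemma 7:** *Some ample flow $p^0$ has $j(p^0)=j(p)$.*

**Proof:** Suppose not. The vectors $j(p')$ of ample flows form a nonempty convex set. By proper separation [15, Theorem 11.3] there is a linear functional of $j$, which we write $\ell(p')$, such that
$$\ell(p')\ge\ell(p)\ \text{ for all ample }p',\quad\text{with strict inequality for at least one.}\tag{4.1}$$
It has the form $\ell(p')=\eta\cdot z(p')+\sum_tw(t)\cdot p'_t$. Here $w_i$ is a polynomial of degree less than $\nu_i$ on $E$, and $w_i=0$ elsewhere. Put $\gamma(x)=\eta\cdot z^j$ for $x$ in the $j$th class of $Y_0$. Fix an ample flow $p^*$.

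*Step 1: an optimal rule.* Consider the running cost $w(t)$ and the stopping cost $\gamma$. For a proper deterministic rule $f$, let $\psi^f_x(t)$ be the expected total cost from state $x$ at time $t$. This is a polynomial in $t$. Choose $f$ so that $\sum_x\psi^f_x(t)$ is least for large $t$. Write $\psi=\psi^f$, and set $\psi_x=0$ outside $Y$. For every pair $i=(x,a)$ define the polynomial
$$\rho_i(t)=w_i(t)+\sum_yP_{xay}\psi_y(t+1)-\psi_x(t).$$
We claim that, for all large $t$,
$$\rho_i(t)\ge0\ \text{ on }S\cup E,\qquad\psi_x(t)\le\gamma(x)\ \text{ on }Y_0.\tag{4.2}$$

If one of these inequalities fails at a state $x$, change $f$ at $x$ to the corresponding option, and call the new rule $f'$. If $f'$ is proper, then for large $t$ its cost is no larger at any state and is strictly smaller at $x$. This contradicts the choice of $f$.

If $f'$ is not proper, the new option is a pair $i$, and $x$ lies in a recurrent class of $f'$ in which there is no stopping. Fix a large time $t_1$. Subtract from $p^*$ the mass generated by an amount $\delta$ that starts from $x$ at time $t_1$ and follows $f$. Add the mass generated by the same amount when it follows $f'$ for $n$ steps and then $f$. For a small $\delta>0$ independent of $n$, the result is ample. The change in $\ell$ is
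$$\delta\,E^{f'}_x\sum_{s<n}\rho_i(t_1+s)1\{X_s=x\},$$
which tends to $-\infty$. This contradicts (4.1) and proves (4.2).

For any flow $p'$, telescoping gives
$$\Lambda_T(p'):=\sum_{t<T}w(t)\cdot p'_t+\sum_xp'_T(x)\psi_x(T)=\beta\cdot\psi(0)+\sum_{t<T}\rho(t)\cdot p'_t.\tag{4.3}$$

*Step 2: a lower bound on $\Lambda_T(p)$.* Define a signed flow $p^T$ that equals $p$ before time $T$ and equals $p$ on $R$ at all times. From time $T$ on, the remaining unstopped mass in each state of $Y$, which may be negative, is routed by $f$.

By linearity, its part on $S\cup E$ from time $T$ on is a superposition of contributions that follow $f$. One starts from the nonnegative mass that $p_T$ puts on slow pairs. The others start at times $s>T$ from the net inflow due to $R$, which is $O(\theta^s)$. Hence $p^T$ satisfies (A1) and (A2), and
$$\ell(p^T)=\Lambda_T(p)+O(\theta_2^T).$$

The negative part of $p^T_t$ vanishes for $t<T$. For $t\ge T$ it is $O(\theta_2^T)$ on $S$, and it is $O(t\theta^t)=O(\theta_2^T\theta_1^t)$ on $E$. So for a suitable $C$ and all large $T$, the flow $(1-C\theta_2^T)p^T+C\theta_2^Tp^*$ is ample. By (4.1),
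$$\Lambda_T(p)\ge\ell(p)-O(\theta_2^T).\tag{4.4}$$

*Step 3: an upper bound on $\Lambda_T(p)$.* Put $\nu_i=0$ on $S$. For $n\ge1$, let $W_n\subset Y$ be the set of states from which some stationary policy reaches $Y_0$ almost surely, using only slow pairs with $\nu_i<n$. These sets increase to $Y$.

If $x\in Y\setminus W_n$, the maximal probability of reaching $Y_0$ by such pairs is less than 1, because a stationary policy attains the maximum. Since $u$ returns to $Y_0$ almost surely, Lemma 5(i) gives
$$p_T(x)\le C\sum_{t\ge T}\ \sum_{i\in R\text{ or }\nu_i\ge n}p_t(i)=o(T^{1-n}).$$

If $x\in W_{n+1}$, sum (4.2) along the stationary policy in the definition of $W_{n+1}$ until it reaches $Y_0$. This gives $\psi_x(T)\le CT^{n-1}$ for large $T$. In the same way $\psi_x(T)\le C$ on $W_1$. Therefore
$$\sum_xp_T(x)\psi_x(T)\le\sum_{x\in Y_0}p_T(x)\gamma(x)+C\sum_{x\notin Y_0}p_T(x)+o(1).$$
The Abel means of the right side tend to $\eta\cdot z$ along $\alpha_n$. Hence
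$$\liminf_T\Lambda_T(p)\le\ell(p).\tag{4.5}$$
If $\psi_x\not\equiv\gamma(x)$ for some $x\in Y_0$, then $\psi_x(T)\le\gamma(x)-\delta$ for some $\delta>0$ and all large $T$. In that case (4.5) is strict.

*Step 4: conclusion.* Comparing (4.4) with (4.5) shows that $\psi\equiv\gamma$ on $Y_0$. By (4.2) and (4.3), $\Lambda_T(p)$ has a limit in $(-\infty,\infty]$, and this limit must be $\ell(p)$. Then (4.4) gives
$$\sum_{t\ge T}\sum_{i\in S\cup E}\rho_i(t)p_t(i)=O(\theta_2^T).$$
In this sum each $\rho_i$ is an eventually nonnegative polynomial and each $p_t(i)$ is slow. So $\rho_i\equiv0$ on $S\cup E$.

Now let $p'$ be any ample flow. Since $p'=p$ on $R$, equation (4.3) gives $\Lambda_T(p')=\Lambda_T(p)\to\ell(p)$. On the other hand, (A1), (A2) and $\psi\equiv\gamma$ on $Y_0$ show that the Abel limit of $\Lambda_T(p')$ is $\ell(p')$. Thus $\ell(p')=\ell(p)$ for all ample flows, contrary to (4.1). ■

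### 4.3. The exponential correction

For a $\kappa$-thin set $\mathcal D$ put
$$\Theta(\alpha)=e^{-\kappa/(1-\alpha)}\prod_{a\in\mathcal D}\frac{a-\alpha}{1-a\alpha}.$$
The next lemma is proved in the Appendix.

**Lemma 8:** *Let $m\ge2$ and $T_0\ge0$ be integers, and let $y$ be a germ with $y=O(h^{2m})$. There are $\alpha_1<1$ and $C$ with the following property. Given $\delta>0$, for all small $\kappa$ and every $\kappa$-thin $\mathcal D$ there is a real power series $\tilde y=\sum_{t\ge T_0}\tilde y_t\alpha^t$ such that*
$$|\tilde y_t|\le\delta(1+t)^{-m},\qquad|\tilde y-y|\le C|\Theta|\ \text{ on }[\alpha_1,1).$$

**Proof of Theorem 3:** Take $p^0$ from Lemma 7, and let (A3) hold for $t\ge T_0$. Keep $\nu_i=0$ on $S$. Put $N=\max_i\nu_i$, $m=N+2$ and $n=N+2m$.

Let $\mathcal N$ be the set of vectors of germs $U$ such that $\mathcal AU=0$, $U=0$ on $R$, and $U_i=O(h^{\nu_i})$ on $S\cup E$. By Lemmas 5 and 7 it contains $Q$ and $D:=Z-\hat p^0$.

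Apply the elimination in Step 4 of Lemma 5 to the unknowns $U_i/h^{\nu_i}$, and clear denominators. This gives finitely many polynomial vectors $U^l\in\mathcal N$ such that every element of $\mathcal N$ is a combination of them with regular coefficients. In the combinations representing $D$ and $Q$, replace each coefficient by its Taylor polynomial of degree $n-1$. Call the resulting polynomial vectors $D^\circ$ and $Q^\circ$. On $E$, $Q^\circ$ has the same leading terms as $Q$.

*Step 1: correction to finite order.* For $s\in(0,1)$ and $M>0$ define
$$G=\alpha^{T_0}\Big(\frac{s}{s-h}\Big)^{m},\qquad\chi=\sum_{t\ge T_0}\frac{Ms}{(1+st)^2}\,\alpha^t,$$
$$\hat p^1=\hat p^0+\big(1-(1-G)^n\big)D^\circ+\chi Q^\circ.\tag{4.6}$$
Then $p^1$ is a flow, and it agrees with $p^0$ on $R$ and before time $T_0$.

On the circle $\alpha=(1+s/2)e^{\mathrm i\varphi}$, $|\varphi|\le\pi$, we have $|G|\le Cs^m(s+|\varphi|)^{-m}$ and $|D^\circ_i|\le C(s+|\varphi|)^{\nu_i}$. By Cauchy's formula, the $t$th coefficient of the middle term of (4.6) in coordinate $i$ has absolute value at most
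$$Cs^{\nu_i+1}(1+s/2)^{-t}\le C's^{\nu_i+1}(1+st)^{-\nu_i-2}.\tag{4.7}$$

Multiplication by $h$ maps the sequence $\chi_t$ to $\chi_{t-1}-\chi_t$. Expand $Q^\circ$ in powers of $h$ and apply the mean value theorem for differences. For $i\in E$ and $t\ge T_0+\deg Q^\circ$ we obtain, uniformly in $t$,
$$(\chi Q^\circ_i)_t=Mq_i(\nu_i+1)!\,s^{\nu_i+1}(1+st)^{-\nu_i-2}(1+O(s)).$$
Fix $M$ so large that this is at least twice the right side of (4.7) for all small $s$.

It remains to consider $S$, and the finitely many remaining times $t\ge T_0$ on $E$. There the added terms are uniformly $O(s)$, while $p^0$ is bounded away from zero. We can therefore fix $s$ so small that $p^1\ge0$ and, for some $\sigma'>0$,
$$p^1_t(i)\ge\sigma'(1+t)^{-m},\qquad i\in S\cup E,\quad t\ge T_0.\tag{4.8}$$

*Step 2: correction of the remainder.* Since $G(1)=1$, we can write
$$Z+\chi Q-\hat p^1=(D-D^\circ)+(1-G)^nD^\circ+\chi(Q-Q^\circ)=\sum_l\big(y_l+y'_l\,h^N\chi\big)U^l,$$
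where the germs $y_l,y'_l$ are $O(h^{2m})$. Apply Lemma 8 to these germs and put
$$\hat p^2=\hat p^1+\sum_l\big(\tilde y_l+\tilde y'_l\,h^N\chi\big)U^l.$$
This is a flow, because $\mathcal AU^l=0$ identically.

The coefficients of $h^N\chi$ are $O((1+t)^{-m})$, and convolution preserves this rate because $m\ge2$. Hence $|p^2_t-p^1_t|\le C\delta(1+t)^{-m}$. The difference vanishes on $R$ and before time $T_0$. By (4.8), $p^2\ge0$ if $\delta$ is small. So $p^2$ is the flow of a Markov policy.

On an interval $[\alpha_2,1)$ that does not depend on $\kappa$ or $\mathcal D$, we have $|\hat p^2-(Z+\chi Q)|\le C|\Theta|$. The function $\chi$ is bounded and nonnegative, so by Lemma 5(iv) we may also assume $B(Z+\chi Q)\le v$ there. Thus the violation on this interval is at most $|\Theta|$ times a fixed multiple of a power of $1/\varepsilon$. The function $\Theta$ vanishes on $\mathcal D$, and $|\Theta|\le e^{-\kappa/\varepsilon}$. The theorem follows with $\min(\kappa/2,1-\alpha_2)$ in place of $\kappa$. ■

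## 5. PROPERTIES OF THE TWO ALTERNATIVES

### 5.1. Sharpness

**Theorem 9:** *Suppose that no policy has $c\cdot\hat p^u(\alpha)=C^*(\alpha)$ for all $\alpha$ near 1. Then there is $\kappa^*<\infty$ such that no policy has error $O(e^{-\kappa^*/(1-\alpha)})$. Moreover, the discount factors in $[\alpha_0,1)$ at which a given policy is optimal satisfy $\sum(1-\alpha)<\infty$.*

**Proof:** Let $\Delta$ be the denominator of the rational function $C^*$, and put
$$F_u=(1-\alpha)^2\,\Delta\cdot(c\cdot\hat p^u-C^*).$$
On the disc $|\alpha-\frac12|\le\frac12$ we have $|1-\alpha|^2\le2(1-|\alpha|)$. So $|F_u|\le M$ there, with $M$ independent of $u$. The map $w=\alpha/(1-\alpha)$ takes the interior of this disc onto the right half-plane. By hypothesis $F_u\not\equiv0$, and Blaschke's condition on its zeros gives the second assertion.

By Lemma 1, $|c\cdot\hat p^u-C^*|\le(1+\sum_k\lambda_k)e_u$. Hence $e_u=O(e^{-2\kappa/\varepsilon})$ implies that $e^{\kappa w}F_u$ is bounded for real $w>0$. This function is of exponential type and is bounded by $M$ on the imaginary axis. Apply the Phragmén–Lindelöf principle in the two quadrants and then in the half-plane. It gives $|F_u|\le Me^{-\kappa\operatorname{Re}w}$.

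If such policies existed for arbitrarily large $\kappa$, a coordinatewise limit of their flows would be a nonnegative flow with $F\equiv0$. This contradicts the hypothesis. ■

### 5.2. A test by the multi-chain Linear Program

For an initial distribution $\pi$, let $\Pi_\pi$ be the set of $(z,\zeta)\ge0$ with
$$\mathcal A(1)z=0,\qquad z(y)+(\mathcal A(1)\zeta)(y)=\pi(y)\quad\text{for all }y.$$
We use three standard facts [10,13].

- If $\gamma(x)$ is the maximal average of a reward $r$ from the state $x$, then $\max\{r\cdot z:(z,\zeta)\in\Pi_\pi\}=\pi\cdot\gamma$.
- The extreme probability solutions of $\mathcal A(1)z=0$ are the stationary distributions of recurrent classes of policies in $U(SD)$.
- For fixed $\alpha$, every $\hat p^u(\alpha)$ is a convex combination of the $\hat p^f(\alpha)$, $f\in U(SD)$.

Let $D(u)\in\mathbb R^K$ be the vector of upper long-run average costs of $u$ for $d^1,\dots,d^K$. Call $V$ *regular* if both of the following hold:

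- some policy has $D(u)<V$ in every coordinate;
- for no nonempty $J'\subset\{1,\dots,K\}$ is $V_{J'}$ a convex combination of $|J'|$ vectors $D_{J'}(f)$, $f\in U(SD)$.

Among the $V$ for which the average cost problem is feasible, those that are not regular lie in finitely many hyperplanes. For regular $V$ and any $b$, COP$_\alpha$ is feasible near 1.

Take $\lambda$ from Lemma 1 with $b=0$, and let $J=\{k:\lambda_k\not\equiv0\}$. Let $\phi_\alpha$ be the optimal discounted value function for the cost $c+\lambda\cdot d$. The reduced costs
$$\bar c(x,a)=c(x,a)+\lambda\cdot d(x,a)+\alpha\sum_yP_{xay}\phi_\alpha(y)-\phi_\alpha(x)$$
are rational and nonnegative near 1. The *reduced model* keeps the pairs with $\bar c\equiv0$, and the states that can be reached from $\beta$ by such pairs. In this model define the polyhedral cone
$$\mathcal K=\big\{d_J\cdot(z'-z):\ z\ge0,\ \mathcal A(1)z=0,\ (z',\zeta)\in\Pi_{z(\cdot)}\big\},$$
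where $z$ need not be normalized. This cone consists of the changes in average cost that are still possible after a steady state has been reached. The equality $\mathcal K=\mathbb R^J$ can be checked by $2|J|$ Linear Programs.

**Theorem 10:** *Let $V$ be regular. If $\mathcal K=\mathbb R^J$, then (II) holds for every initial credit $b$. Otherwise (I) holds for all $b$ in some open half-space.*

**Proof:** *Step 1: reduction.* Let $\mathcal P$ be the set of vectors $q+s$, where $q$ is a convex combination of the $D(f)$ for $f\in U(SD)$ in the reduced model, $s\ge0$ and $s_J=0$. For $b=0$, optimal policies use the reduced model and meet the constraints in $J$ with equality. Letting $\alpha\uparrow1$ gives $V\in\mathcal P$.

In fact $V$ is interior to $\mathcal P$. Otherwise take a supporting hyperplane at $V=q+s$, and let $J'$ be the support of its normal. Then $s_{J'}=0$, and the vectors $D_{J'}(f)$ that make up $q_{J'}$ lie in a hyperplane of $\mathbb R^{J'}$. By Carathéodory's theorem this contradicts regularity.

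Consequently, for any $b$ and all $\alpha$ near 1, some mixture of policies of the reduced model is feasible with equality on $J$. It attains the Lagrangian lower bound, so $C^*=\beta\cdot\phi_\alpha-\lambda\cdot V(\alpha)$. Every policy therefore satisfies
$$(c\cdot\hat p^u-C^*)+\sum_{k\in J}\lambda_k\big(d^k\cdot\hat p^u-V_k(\alpha)\big)=\bar c\cdot\hat p^u\ge0.\tag{5.1}$$

If $e_u$ is flat, each term of (5.1) is flat. Then $u$ uses only the reduced model, and $\mathcal E_u:=d_J\cdot\hat p^u-V_J(\alpha)$ is flat. Conversely, these two properties imply that $e_u$ is flat, provided that the constraints outside $J$ hold near 1. From now on we work in the reduced model.

For $\xi\in\mathbb R^J$ let $r=\xi\cdot(d_J-V_J)$, and let $\gamma$ be its maximal average. The pair $(z,0)$ belongs to $\Pi_{z(\cdot)}$. So, by the first standard fact, $\xi\cdot\mathcal K\le0$ is equivalent to
$$r\cdot z=\sum_x\gamma(x)z(x)\quad\text{whenever }z\ge0,\ \mathcal A(1)z=0.\tag{5.2}$$

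*Step 2: the case $\mathcal K\ne\mathbb R^J$.* Now (5.2) holds for some $\xi\ne0$. By Farkas' lemma there is a function $\varphi$ with
$$r(x,a)-\gamma(x)\ge\varphi(x)-\sum_yP_{xay}\varphi(y).$$
Suppose that $e_u$ is flat. Any limit point $z$ of $\varepsilon\hat p^u$ has $r\cdot z=0$. The sequence $E^u_\beta\gamma(X_t)$ is nonincreasing, because $\gamma$ is the maximal average. By (5.2) its limit is zero, so it is nonnegative. Summing the last inequality gives
$$\xi\cdot b_J=\lim_{\alpha\uparrow1}r\cdot\hat p^u(\alpha)\ge-2\max|\varphi|.\tag{5.3}$$
For every $b$ violating (5.3), alternative (II) fails. By Theorem 2, (I) holds.

*Step 3: the case $\mathcal K=\mathbb R^J$.* A *move* $j$ consists of policies $g_j,f_j\in U(SD)$ and a state $x_j$ that is recurrent under $g_j$. Let $\Gamma_j(\alpha)$ be $\varepsilon$ times the discounted $d_J$-cost of $f_j$ minus that of $g_j$, both starting from $x_j$. This is a rational function, regular at 1.

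The vectors $\Gamma_j(1)$ positively span $\mathbb R^J$. Indeed, if $\xi\cdot\Gamma_j(1)\le0$ for all $j$, then (5.2) holds for extreme $z$. It then holds for all $z$, so $\xi=0$.

For each move take a policy that reaches $x_j$ with positive probability at a fixed time and follows $g_j$ from then on. Mix these policies, with small positive weights, with policies in $U(SD)$. Since $V$ is interior to $\mathcal P$, the mixture can be chosen with average costs equal to $V$ on $J$ and less than $V$ elsewhere. For this mixture, $F=\varepsilon\mathcal E$ is rational and $F(1)=0$.

For each $j$ there is an infinite arithmetic progression of times along which the probability of being in component $j$ and in state $x_j$ is bounded away from zero. At such a time $t$ we may switch a mass $M_{jt}\ge0$ from $g_j$ to $f_j$ forever, provided that $\sum_{j,t}M_{jt}$ is small. The constraints outside $J$ still hold near 1, and
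$$\varepsilon\mathcal E=F+\sum_{j,t}M_{jt}\alpha^t\Gamma_j.$$

We cancel the Taylor coefficients of this function one at a time, as in the proof of Borel's lemma. Suppose that those of order less than $n$ vanish, where $n\ge1$. For each $j$ and $l=1,\dots,n+1$, take an admissible time $t$ within a bounded distance of $lT$. In the variable $w=Th$, the Taylor coefficients of $\alpha^t\Gamma_j$ converge to those of $e^{lw}\Gamma_j(1)$ as $T\to\infty$.

By the Vandermonde determinant, these limits positively span the $\mathbb R^J$-valued polynomials modulo $w^{n+1}$. Positive spanning persists under small perturbations, with uniformly bounded coefficients. So for large $T$ the coefficient of $h^n$ can be cancelled, without changing the earlier ones, by masses of total size $O(T^{-n})$.

These masses contribute $O(1/T)$ to $\sum_tM_{jt}\alpha^t$ and to its first $n-1$ derivatives on $[0,1]$. Let $T=T_n$ grow fast enough. Then the total mass is as small as required, and the sums converge with all their derivatives. The resulting $\mathcal E$ is flat, and hence so is the error. Theorem 2 gives (II). ■

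**Remark:** Suppose that the frequencies and the deviation measure of $u$ exist as limits. Then the limit in (5.3) is the integral of $\xi\cdot d_J$ against the deviation measure. So for regular $V$ the test can fail only through a one-sided bound on deviation measures in the reduced model.

**Example:** The process starts in state 0. There it may wait, or move to either of two absorbing states $+1$ and $-1$. Let $d(x,a)=x$, $c=-d$, $0<V<1$ and $b=0$. Then $V$ is regular, $C^*=-V/(1-\alpha)$ near 1, and $\mathcal K=\mathbb R$. So (II) holds. The cost at time 0 is always zero, so no policy has cost function $C^*$, and Theorem 9 applies. Now delete the move to $-1$. Let $\tau\ge1$ be the time of arrival at $+1$. Then $e_u=|E\alpha^\tau-V|/(1-\alpha)$, which for every policy is at least $V$ near $\alpha=1$. So (I) holds.

We have not determined the best constant $\kappa$. Nor do we give a procedure that decides between (I) and (II) for every individual pair $(V,b)$.

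## APPENDIX

**Proof of Lemma 8.** Replacing $y$ by $\alpha^{-T_0}y$, we may assume that $T_0=0$. Write $y=h^{2m}y_0$, where $y_0$ is analytic on a neighbourhood of $|h|\le3r$ and $0<r<1/3$. All limits below are as $\kappa\to0$, uniformly over $\kappa$-thin sets.

In the unit disc every factor of $\Theta$ has modulus at most 1, and $|1-a\alpha|\ge|h|/2$. Also
$$1-\frac{a-\alpha}{1-a\alpha}=\frac{(1-a)(1+\alpha)}{1-a\alpha}.\tag{A.1}$$
For $j\ge1$, the $j$th derivative of the factor indexed by $a$ is at most $C_j(1-a)|h|^{-2j}$ in modulus. For $\kappa\le1$, that of the exponential factor is at most $C_j\kappa|h|^{-2j}$. Leibniz's rule gives, for $|\alpha|<1$,
$$|1-\Theta|\le C\kappa|h|^{-1},\qquad|\Theta^{(j)}|\le C_j\kappa|h|^{-2j}\quad(j\ge1).\tag{A.2}$$
By (A.1), for small $\kappa$ the function $\Theta$ is also analytic on $r\le|h|\le3$, and it tends to 1 uniformly there.

Thus $F=y_0(1/\Theta-1)$ tends to zero on the annulus $r\le|h|\le3r$. Split its Laurent series as $F=F_1+F_2$, where $F_1$ is analytic for $|h|<3r$, and $F_2$ is analytic for $|h|>r$ and vanishes at infinity. Both parts tend to zero locally uniformly. In the unit disc define
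$$\tilde y=\begin{cases}h^{2m}\,\Theta F_2,&|h|>r,\\ h^{2m}\big[(y_0+F_1)(1-\Theta)-F_1\big],&|h|<3r.\end{cases}$$
The two expressions agree where both apply. So $\tilde y$ is analytic in the unit disc, and it is real on the real axis.

The function $\tilde y$ and its first $m$ derivatives tend to zero uniformly in the disc. For $|h|\ge2r$ this follows from Cauchy's estimates. For $|h|\le2r$ it follows from (A.2), since the factor $h^{2m}$ absorbs the singularities. Cauchy's inequality, applied to $\tilde y$ and $\tilde y^{(m)}$, now gives $\sup_t(1+t)^m|\tilde y_t|\to0$.

Finally, $\tilde y-y=-h^{2m}(y_0+F_1)\Theta$ for $|h|\le2r$. This gives the second bound, with $\alpha_1=1-2r$. ■
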